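# Risk-Averse Reinforcement Learning for All Initial Distributions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted Markov decision process (MDP) has a policy that is optimal for every initial distribution. This fails when the expectation is replaced by a risk measure over the occupancy measure, because the best threshold in the optimized certainty equivalent (OCE) depends on where the agent starts. We determine how much must be lost. For the conditional value-at-risk (CVaR) of nonnegative costs at tail level $\beta$, some policy is always within a factor

$$
\alpha_\beta=\begin{cases}1+\dfrac{1}{2\sqrt\beta+\beta}, & \beta\le \dfrac{3-\sqrt5}{2},\\[2mm] 2-\beta, & \beta\ge \dfrac{3-\sqrt5}{2},\end{cases}
$$

of the optimum for all initial distributions simultaneously, and no smaller factor is possible. The policy draws a random threshold and then follows a risk-neutral solver. Memory is essential: for stationary policies the best factor is exactly $1/\beta$, which is achieved by ignoring risk, while one bit of memory already gives $4/\sqrt\beta$. For a constraint with a fixed budget, we find the exact loss for every OCE and attain it with a single solver call.

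## 1 Introduction

Agents are often trained under one distribution of starting conditions and deployed under another. In risk-neutral reinforcement learning (RL), an exact solution can be made immune to this change, since a Bellman-optimal policy is optimal from every state [13].

Risk aversion removes this protection. Whether a moderate cost belongs to the worst 1% of outcomes depends on what the other outcomes are. The right action in a state can therefore depend on the weights of starting states that the current trajectory never visits. We ask:

> *How close to optimal can one risk-averse policy be for all initial distributions simultaneously, and what must it remember?*

**Reward-Based Risk.** Bisi et al. [4] and Bonetti et al. [6] measure the risk of the per-step reward under the occupancy measure, and Xia and Glynn [16] study a long-run analogue. Lee et al. [11] treat OCE objectives and constraints of this type. Their algorithm tunes one scalar threshold $t$ per risk measure around a risk-neutral solver. For an unconstrained objective, the inner problem at a fixed $t$ has a solution that works from every state. The initial distribution thus enters only through $t$, and this observation is our starting point.

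**Uniform Optimality and Time Consistency.** Optimal policies of constrained MDPs depend on the initial distribution [1], and CVaR is time-inconsistent [5]. Hau et al. [9] and Godbout and Durand [8] exhibit failures of dual CVaR decompositions, including the absence of a risk-dependent policy that is optimal at all initial risk levels. Recent work studies which risk measures over model uncertainty admit dynamic programming or exactly uniformly optimal policies [3, 17]. One can restore consistency by passing to a nested criterion [15], and Iancu et al. [10] quantify how well nested measures approximate static ones. We keep the static criterion and ask for the best approximation by a policy.

**Contributions.** Our results are as follows (see also Table 1):

- We determine the optimal uniform factor $\alpha_\beta$ for CVaR at every level, and attain it with a randomized wrapper around a risk-neutral solver (Theorem 3.2).
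- We show that stationary policies cannot guarantee any factor below $1/\beta$, even if only deterministic starts are considered (Theorem 3.4).
- We give a Bellman equation whose solution defines a policy with one bit of memory and factor $4/\sqrt\beta\le 8\alpha_\beta$ (Theorem 3.5). Memory independent of the MDP suffices to approach $\alpha_\beta$ itself (Proposition 3.6).
- For every OCE and budget $c$, we find the smallest budget that one policy can be guaranteed to meet whenever $c$ is attainable (Theorem 3.7).

The guarantees in [6, 11] concern one fixed initial distribution. To our knowledge, the only uniform factor previously available was the elementary $1/\beta$. At $\beta=0.01$ this is $100$, whereas $\alpha_\beta\approx5.76$.

We borrow two ideas. Splitting the choice of a threshold into rent-or-buy decisions comes from multislope ski rental [12]. Forcing a loss by adding situations that offer no choice is familiar from task-independent scheduling [7].

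**Table 1.** Worst-case uniform factors for reward-based CVaR.

| Task | Policy class | Factor | Tightness |
|---|---|---|---|
| Objective | Stationary | $1/\beta$ | Exact |
| Objective | One bit of memory | $4/\sqrt\beta$ | Within a factor $8$ |
| Objective | Unrestricted | $\alpha_\beta$ | Exact |
| One constraint | Stationary or unrestricted | $2-\beta$ | Exact as $c\downarrow0$ |

## 2 Background

**Notation.** We write $x_+=\max\{x,0\}$, and $\delta_x$ for the point mass at $x$. Throughout, $\beta,\gamma\in(0,1)$. We work with costs in $[0,1]$ so that ratios are meaningful. A reward $r\in[0,1]$ corresponds to the cost $1-r$.

### 2.1 Risk Measures

Let $\varphi:\mathbb R\to\mathbb R$ be convex and nondecreasing, with $\varphi(0)=0$ and $\varphi(u)\ge u$. The OCE [2] of a random cost $X\in[0,1]$ is

$$\rho(X)=\min_{t\in[0,1]}\{t+\mathbb E\,\varphi(X-t)\}.$$

As a minimum of linear functionals, $\rho$ is concave in the law of $X$.

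The choice $\varphi(u)=u_+/\beta$ gives $\mathrm{CVaR}^\beta$, the average of the worst $\beta$-fraction of outcomes. In this case the minimum is attained at a $(1-\beta)$-quantile [14], and

$$\mathbb EX\le \mathrm{CVaR}^\beta(X)\le \mathbb EX/\beta, \tag{1}$$

with equality on the right when $\mathbb P(X>0)\le\beta$. Except in Section 3.3 and its proof, $\rho=\mathrm{CVaR}^\beta$.

### 2.2 Risk-Neutral RL

Consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, kernel $P$, and cost $\ell:\mathcal S\times\mathcal A\to[0,1]$. Policies may be randomized and history-dependent. Let $T$ be an independent time with $\mathbb P(T=\tau)=(1-\gamma)\gamma^\tau$, and put

$$X=\ell(s_T,a_T).$$

The law of $(s_T,a_T)$ is the discounted occupancy measure. For $t\in[0,1]$, define

$$h_t(s)=\min_\pi\mathbb E_s^\pi (X-t)_+ .$$

This is the normalized value function of an ordinary discounted problem. Hence one stationary deterministic policy $\pi_t$ attains the minimum at every $s$ [13, Chapter 6]. In particular, $\pi_0$ is risk-neutral optimal and $h_0$ is the optimal mean cost.

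### 2.3 Risk-Averse RL

For an initial distribution $\eta$, let $R(\pi,\eta)$ be $\rho(X)$ under $\pi$ with $s_0\sim\eta$, and let $R^*(\eta)=\inf_\pi R(\pi,\eta)$. Let $G$ consist of $0$, $1$ and the values of $\ell$. Since $X$ has a quantile in $G$, exchanging the two minimizations gives

$$R^*(\eta)=\min_{t\in G}\Big\{t+\frac1\beta\sum_s\eta(s)h_t(s)\Big\}. \tag{2}$$

### 2.4 Uniform Policies and Memory

**Definition 2.1 (Uniformity).** A policy $\pi$ is *$\alpha$-uniform* if $R(\pi,\eta)\le\alpha R^*(\eta)$ for every $\eta$.

The policy observes its starting state but does not know $\eta$. By (1), $\pi_0$ is $(1/\beta)$-uniform.

A policy with *$M$ memory states* carries a variable taking $M$ values, whose initial law may depend on $s_0$. Actions are drawn given the current state and memory. The memory is updated given its current value and the observed transition $(s,a,s')$. The case $M=1$ is that of stationary policies.

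## 3 Main Results (Uniform Risk Guarantees)

Our upper bounds for the objective use a test that can be checked one state at a time. Suppose that for every $t\in G$ there is a $t'\ge0$, independent of $s$, such that

$$t'+\frac1\beta\mathbb E_s^\pi(X-t')_+\le\alpha\Big(t+\frac{h_t(s)}\beta\Big)\qquad\text{for all }s. \tag{3}$$

Averaging over $s\sim\eta$ and applying (2) shows that $\pi$ is $\alpha$-uniform.

### 3.1 Algorithm and Analysis

It is tempting to use the threshold that is optimal for the observed starting state. Section 4 shows that this can lose a factor arbitrarily close to $1/\beta$. Algorithm 1 instead randomizes the threshold according to the slopes of the convex envelope of $t\mapsto h_t(s_0)$. Here $\alpha_\beta$ is the constant displayed in the abstract.

> **Algorithm 1: Randomized Threshold Wrapper**
>
> 1. For each $t\in G$, obtain $\pi_t$ and $h_t$ from a risk-neutral solver.
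> 2. Observe the starting state $s$. Let $0=u_0<\dots<u_k=1$ be the abscissas of the vertices of the lower convex hull of $\{(t,h_t(s)):t\in G\}$.
> 3. For $i=1,\dots,k$, set
> $$\sigma_i=\frac{h_{u_{i-1}}(s)-h_{u_i}(s)}{u_i-u_{i-1}},\qquad p_i=\begin{cases}\dfrac{(\alpha_\beta-1)\sigma_i}{1-\sigma_i},&\sigma_i<1/\alpha_\beta,\\[2mm] 1,&\text{otherwise.}\end{cases}$$
> 4. With $p_0=1$ and $p_{k+1}=0$, draw $\xi=u_i$ with probability $p_i-p_{i+1}$, for $i=0,\dots,k$.
> 5. Follow $\pi_\xi$ forever.

The analysis does not need the policies in step 1 to be optimal.

**Lemma 3.1.** *Let $G\subset[0,1]$ be any finite set containing $0$ and $1$. Run steps 2–5 with arbitrary policies $(\pi_t)_{t\in G}$ and their values $h_t(s)=\mathbb E_s^{\pi_t}(X-t)_+$. With $\theta=\min\{1,(1-\beta)(2-\beta)\}$, the resulting policy $\pi$ satisfies*

$$\beta\theta t+\mathbb E_s^\pi(X-\theta t)_+\le\alpha_\beta\big(\beta t+h_t(s)\big)\qquad\text{for all }s\text{ and all }t\in G.$$

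The proof is in Appendix A.1. The resulting factor is optimal.

**Theorem 3.2 (Optimal Uniform Factor).** *Algorithm 1 is $\alpha_\beta$-uniform in every MDP. For every $\gamma$ and every $\alpha<\alpha_\beta$, there is an MDP with four states and two actions in which no policy is $\alpha$-uniform.*

We prove Theorem 3.2 in Appendix A.2.

**Remark 3.3.** Lemma 3.1 does not use finiteness of the state or action space. Take a grid of spacing $\Delta$, and policies whose values $h_t(s)$ are known and within $\epsilon$ of optimal at every state. Rounding the optimal threshold up to the grid gives

$$R(\pi,\eta)\le\alpha_\beta\big(R^*(\eta)+\Delta+\epsilon/\beta\big)\qquad\text{for all }\eta.$$

By taking a disjoint union, Theorem 3.2 also covers an unknown mixture of different MDPs, provided the agent observes which one it is in.

### 3.2 The Role of Memory

For each fixed $\eta$, (2) provides an optimal policy that is stationary. Algorithm 1, however, must remember $\xi$. Without memory, no improvement on the elementary factor is possible.

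**Theorem 3.4 (Stationary Policies).** *For every $\gamma$ and every $\alpha<1/\beta$, there is an MDP in which every stationary policy $\pi$, randomized or not, has a state $s$ with $R(\pi,\delta_s)>\alpha R^*(\delta_s)$.*

The proof is in Appendix A.3. In particular, no tuning of a single threshold gives a better worst-case uniform guarantee than $t=0$.

**One Bit of Memory.** The obstruction in Theorem 3.4 is that a stationary policy keeps paying for protection at ever larger scales. We let the policy record that it has stopped paying.

Given $(s,a)$, define a random *outcome* $Y$. With probability $1-\gamma$ it is a terminal outcome carrying the cost $x=\ell(s,a)$. With probability $\gamma P(s'\mid s,a)$ it is the state $s'$. At a terminal outcome, set $h_t(Y)=(x-t)_+$ and $W(Y)=x$. With $\kappa=1/(2\sqrt\beta)$, consider the following equation for $W:\mathcal S\to\mathbb R_+$:

$$W(s)=\min_{a,\,B}\Big\{\sqrt{\mathbb E_{s,a}\big[W(Y)^2\,\mathbf 1_{Y\notin B}\big]}+\kappa\,\mathbb E_{s,a}\big[h_0(Y)\,\mathbf 1_{Y\in B}\big]\Big\}. \tag{4}$$

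Here $B$ ranges over sets of outcomes. Let $a(s)$ and $B(s)$ attain the minimum. The *switching policy* plays $a(s)$ until the first transition $s\to s'$ with $s'\in B(s)$, and follows $\pi_0$ from then on.

**Theorem 3.5 (One Bit).** *The right side of (4) is a $\sqrt\gamma$-contraction in the supremum norm, so (4) has a unique solution. The switching policy is deterministic, has two memory states, and is $(4/\sqrt\beta)$-uniform.*

The proof is in Appendix A.4. Equation (4) is a nested criterion in the spirit of [15], but the guarantee concerns the original static CVaR.

The minimization over $B$ is cheap. Since $\sqrt z=\inf_{w>0}\{w/2+z/(2w)\}$, it suffices to inspect the nested sets $\{W^2>2\kappa w h_0\}$, which requires one sort.

**Approaching the Optimal Constant.** A little more memory removes the remaining constant factor.

**Proposition 3.6.** *For $\epsilon\in(0,1/2]$, every MDP has a $(1+3\epsilon)\alpha_\beta$-uniform policy with $\mathcal O\big(\epsilon^{-1}\log\frac1{\epsilon\beta}\big)$ memory states.*

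We prove this in Appendix A.5.

### 3.3 Constraints

Now let $\rho$ be any OCE and fix a budget $c\in(0,1)$. Call $\eta$ *feasible* if $R(\pi,\eta)\le c$ for some $\pi$. We want one policy that nearly meets the budget for every feasible $\eta$.

Let $\mathcal M_c$ be the set of finitely supported laws on $[0,1]$ with risk at most $c$, and define

$$\Psi(t)=\sup_{\mu\in\mathcal M_c}\{t+\mathbb E_\mu\varphi(X-t)\},\qquad c^\sharp=\min_{t\in[0,1]}\Psi(t).$$

The function $\Psi$ is Lipschitz, so it has a minimizer $t^\sharp$. Neither $t^\sharp$ nor $c^\sharp$ depends on the MDP.

**Theorem 3.7 (Optimal Uniform Budget).** *Let $\pi^\sharp$ be a stationary policy that is risk-neutral optimal from every state for the cost $\varphi(\ell-t^\sharp)$. Then $R(\pi^\sharp,\eta)\le c^\sharp$ for every feasible $\eta$.*

*Conversely, for every $c'<c^\sharp$ and all $\gamma$ close enough to $1$, there is an MDP in which every policy has risk above $c'$ for some feasible $\eta$.*

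*For $\mathrm{CVaR}^\beta$,*

$$t^\sharp=\frac{(1-\beta)c}{1-\beta c},\qquad c^\sharp=c+\frac{(1-\beta)c(1-c)}{1-\beta c}\le(2-\beta)c. \tag{5}$$

The proof is in Appendix A.6.

## 4 Worked Example

### 4.1 Setup

Fix $\sigma\in(0,1)$ and a small $d>0$. The MDP $\mathcal E(\sigma,d)$ has three absorbing states $z_0,z_d,z_1$, with costs $0,d,1$, and one decision state $o$ with two actions:

- *Insure* costs $d$ and leads to $z_d$. Under it, $X=d$.
- *Gamble* costs $0$ and leads to $z_1$ with probability $\sigma d/\gamma$, and otherwise to $z_0$. Under it, $X$ is Bernoulli with mean $\sigma d$.

A policy is described by its probability $p$ of insuring. If $\sigma>\beta$, insuring is optimal for $\eta=\delta_o$. Under $\eta=\beta\delta_o+(1-\beta)\delta_{z_0}$, however, every positive cost lies in the tail, and insuring loses a factor $1/\sigma$ by (1). Letting $\sigma\downarrow\beta$ shows that optimizing separately for each starting state can lose nearly $1/\beta$.

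### 4.2 Results

Take $\beta=1/25$ and $\sigma=1/6$. Algorithm 1 draws $\xi=d$, and hence insures, with probability $5/11$. Table 2 shows that this balances the two losses at $\alpha_\beta=36/11$.

**Table 2.** The ratio $R(\pi,\eta)/R^*(\eta)$ as $d\downarrow0$.

| Policy | $\eta=\delta_o$ | $\eta=\beta\delta_o+(1-\beta)\delta_{z_0}$ |
|---|---|---|
| Always insure | $1$ | $6$ |
| Always gamble | $25/6$ | $1$ |
| Algorithm 1 | $36/11$ | $36/11$ |

## 5 Conclusion

Reward-based CVaR need not admit a uniformly optimal policy, but it always admits an $\alpha_\beta$-uniform one, and this constant is exact. For small $\beta$, the first bit of memory changes the order of the loss from $1/\beta$ to $1/\sqrt\beta$, and further memory can improve only the constant. For a constraint with a fixed budget, a threshold computed from the OCE and the budget alone is optimal in the worst case.

**Limitations.** We have not determined the exact constant for one bit of memory, for objectives other than CVaR, or for several simultaneous constraints. Theorem 3.7 concerns feasibility only. Multiplicative guarantees depend on where zero cost is placed. Finally, these are planning results, and we do not bound the samples needed to learn the value functions.

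## A Proofs of the Theoretical Results

Throughout the appendix, $b=\sqrt\beta$ and $\beta_0=(3-\sqrt5)/2$.

### A.1 Proof of Lemma 3.1

Write $\alpha=\alpha_\beta$ and $A=\alpha-1>0$. Define

$$y(p)=\frac{p(1-p)}{A+p}=1+A-p-\frac{A(1+A)}{A+p},\qquad p\in[0,1].$$

The second expression shows that $y$ is concave.

**A scalar inequality.** We claim that

$$\beta\theta+(1-\theta)p+y(p)\le\alpha\beta\qquad\text{for all }p\in[0,1]. \tag{6}$$

If $\beta\le\beta_0$, then $\theta=1$ and $1-A\beta=2Ab$. Hence

$$(A+p)\big(A\beta-y(p)\big)=p^2-(1-A\beta)p+A^2\beta=(p-Ab)^2\ge0,$$

which is (6).

If $\beta\ge\beta_0$, then $A=1-\beta$ and $\theta=2-3\beta+\beta^2$. We compute $y(\beta)=\beta(1-\beta)$ and $y'(\beta)=1-3\beta+\beta^2=\theta-1$. The left side of (6) is therefore concave with zero derivative at $p=\beta$. Its value there is $\beta(2-\beta)=\alpha\beta$.

**The law of the threshold.** Fix $s$, and let $H$ be the lower convex envelope in step 2. It is convex and nonnegative, and $H(1)=h_1(s)=0$. Thus $\sigma_1\ge\dots\ge\sigma_k\ge0$. Step 3 applies a nondecreasing map into $[0,1]$, so $1\ge p_1\ge\dots\ge p_k\ge0$ and step 4 is well defined.

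For $u\in[u_{i-1},u_i)$, put $\sigma(u)=\sigma_i$ and $p(u)=p_i$. Then

$$H(t)=\int_t^1\sigma(u)\,du,\qquad \mathbb P(\xi>u)=p(u).$$

At every $u$ we have

$$(1-p)\sigma=y(p),\qquad p+y(p)\le\alpha\sigma. \tag{7}$$

Indeed, if $\sigma<1/\alpha$, then $\sigma=p/(A+p)$ and $p+(1-p)\sigma=\alpha\sigma$. Otherwise $p=1$, $y(p)=0$ and $1\le\alpha\sigma$.

Since $\xi$ is always a vertex of the envelope, $h_\xi(s)=H(\xi)$. Therefore

$$\mathbb E_s^\pi(X-\xi)_+=\mathbb E H(\xi)=\int_0^1\sigma(u)\,\mathbb P(\xi\le u)\,du=\int_0^1y(p(u))\,du.$$

**Conclusion.** Fix $t\in G$. As $p$ is nonincreasing,

$$\mathbb E(\xi-\theta t)_+=\int_{\theta t}^1p\,du\le(1-\theta)\int_0^tp\,du+\int_t^1p\,du.$$

Using $(X-\theta t)_+\le(X-\xi)_++(\xi-\theta t)_+$, and then (6) and (7), we obtain

$$
\begin{aligned}
\beta\theta t+\mathbb E_s^\pi(X-\theta t)_+
&\le\int_0^t\big[\beta\theta+(1-\theta)p+y(p)\big]du+\int_t^1\big[p+y(p)\big]du\\
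&\le\alpha\beta t+\alpha H(t)\le\alpha\big(\beta t+h_t(s)\big).\qquad\square
\end{aligned}
$$

### A.2 Proof of Theorem 3.2

Lemma 3.1 gives (3) with $t'=\theta t$, which proves the upper bound.

For the lower bound, set

$$(\lambda,\sigma)=\begin{cases}\Big(\dfrac1{2+b},\dfrac b{1+b}\Big),&\beta\le\beta_0,\\[2mm](\beta,\beta),&\beta>\beta_0.\end{cases}$$

In both cases $\lambda\ge\beta$. In the first case this follows from $b^2(2+b)-1=(b+1)(b^2+b-1)\le0$. Direct substitution gives

$$\frac{\lambda+(1-\lambda)\sigma}{\sigma}=1+\frac{(1-\lambda)\sigma}{\beta}=\alpha_\beta. \tag{8}$$

Consider $\mathcal E(\sigma,d)$ from Section 4.1 with $d\le\min\{\beta,\gamma\}$. Take any policy, and let $p$ be its probability of insuring.

*Case $p\ge\lambda$.* Let $\eta=\beta\delta_o+(1-\beta)\delta_{z_0}$. By the equality case of (1), the policy has risk $d\,(p+(1-p)\sigma)$, while gambling has risk $d\sigma$. Since $\sigma<1$, (8) shows that the ratio is at least $\alpha_\beta$.

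*Case $p<\lambda$.* Let $w=(1-\lambda)/(1-p)$ and $\eta=w\delta_o+(1-w)\delta_{z_d}$. Insuring has risk $d$. Under the given policy, $X=d$ with probability $\lambda\ge\beta$, and $X=1$ with probability $(1-\lambda)\sigma d\le\beta$. Its risk is therefore

$$d+\frac{(1-\lambda)\sigma d(1-d)}\beta=d\,\big[1+(\alpha_\beta-1)(1-d)\big].$$

For $d$ small enough, the ratio exceeds $\alpha$ in both cases. $\square$

### A.3 Proof of Theorem 3.4

We may assume $\alpha\ge1$. Choose $x_0\in(\alpha\beta,1)$ and set

$$g_0=\frac{(\alpha-1)\beta}{x_0-\beta}\in[0,1),\qquad \bar z=1-g_0(1-x_0)\in(x_0,1],\qquad Q=\min\Big\{\frac{\bar z}{x_0},\frac1{\gamma\beta}\Big\}>1.$$

Let $d_k=(Q\gamma\beta)^k\le1$, and choose $n$ with $\bar zQ^n>\alpha/\beta$.

**The MDP.** State $0$ is absorbing with cost $1$. Each state $k\in\{1,\dots,n\}$ has two actions:

- *Insure* costs $d_k$ and leads to an absorbing state of cost $d_k$.
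- *Gamble* costs $0$ and leads to $k-1$ with probability $\beta$, and otherwise to an absorbing state of cost $0$.

Insuring shows that $R^*(\delta_k)\le d_k$. Always gambling, together with (1), shows that $R^*(\delta_n)\le(\gamma\beta)^n/\beta$.

**The induction.** Suppose a stationary policy $\pi$ satisfies $R(\pi,\delta_k)\le\alpha R^*(\delta_k)$ for all $k$. Put $z_k=\mathbb E_k^\pi X/d_k$. We show that $z_k\ge\bar z$ for all $k$. This holds for $k=0$, since $z_0=1$.

Assume it for $k-1$, and put $x=z_{k-1}/Q\ge x_0$. By stationarity, gambling at $k$ and then following $\pi$ gives a cost with mean $\gamma\beta d_{k-1}z_{k-1}=d_kx$. This cost is positive with probability at most $\beta$, so its CVaR is $d_kx/\beta$.

Let $g$ be the probability that $\pi$ gambles at $k$. Concavity of CVaR in the law gives

$$(1-g)d_k+g\,\frac{d_kx}{\beta}\le R(\pi,\delta_k)\le\alpha d_k.$$

Thus $g(x-\beta)\le(\alpha-1)\beta$, so $g\le g_0$. It follows that

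$$z_k=1-g+gx\ge1-g(1-x_0)\ge\bar z.$$

Finally, by (1),

$$R(\pi,\delta_n)\ge\mathbb E_n^\pi X\ge\bar zQ^n(\gamma\beta)^n>\alpha R^*(\delta_n),$$

a contradiction. $\square$

### A.4 Proof of Theorem 3.5

Let $\mathcal T$ denote the right side of (4). Terminal values are fixed, and nonterminal outcomes have total probability $\gamma$. The triangle inequality in $L^2$ therefore gives

$$\|\mathcal TW-\mathcal TW'\|_\infty\le\sqrt\gamma\,\|W-W'\|_\infty.$$

Hence the iterates $W_{j+1}=\mathcal TW_j$, started from $W_0=0$ on $\mathcal S$, converge to a unique fixed point $W$.

**Step 1: Moments of the switching policy.** A trajectory up to time $T$ is a sequence of outcomes ending in a terminal one. Let $F$ be the event that an outcome generated from some state $s$ before the switch lies in $B(s)$. The terminal outcome counts here too. Write $X'=X\mathbf 1_{F^c}$ and $X''=X\mathbf 1_F$. We claim that

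$$\mathbb E_s (X')^2\le W(s)^2,\qquad \mathbb E_s[X'+\kappa X'']\le W(s). \tag{9}$$

Call the two left sides $u(s)$ and $v(s)$, and extend them by $x^2$ and $x$ at a terminal outcome of cost $x$. Conditioning on the first outcome, with action $a(s)$ and $B=B(s)$, gives

$$u(s)=\mathbb E[u(Y)\mathbf 1_{Y\notin B}],\qquad v(s)=\mathbb E[v(Y)\mathbf 1_{Y\notin B}]+\kappa\,\mathbb E[h_0(Y)\mathbf 1_{Y\in B}].$$

Both are fixed-point equations of monotone $\gamma$-contractions. By (4), $W^2$ is a supersolution of the first. By (4) and the Cauchy–Schwarz inequality, $W$ is a supersolution of the second. Iterating the contractions proves (9).

**Step 2: Upper bounds on $W$.** Choosing $a=\pi_0(s)$ and letting $B$ contain all outcomes gives

$$W(s)\le\kappa h_0(s). \tag{10}$$

Now fix $t>0$. Let $C=16\kappa^2=4/\beta$, and define $U=\sqrt{t^2+Cth_t}$ on all outcomes. We claim that

$$h_t(s)\le t\quad\Longrightarrow\quad W(s)\le U(s). \tag{11}$$

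We prove this for each $W_j$ by induction, the case $j=0$ being trivial. Let $h_t(s)\le t$, and choose

$$a=\pi_t(s),\qquad B=\{Y:h_t(Y)>t\},\qquad w=U(s).$$

The Bellman equation for $h_t$ gives $\mathbb E\,h_t(Y)=h_t(s)$, so $\mathbb E\,U(Y)^2=w^2$.

If $Y\notin B$, then $W_j(Y)^2\le U(Y)^2$. For a state, this is the induction hypothesis. For a terminal outcome, it follows from

$$x^2\le(t+h_t(Y))^2\le t^2+3th_t(Y).$$

If $Y\in B$, we use $h_0\le t+h_t$ and $2\kappa w\le\frac t2\sqrt{C(1+C)}\le\frac t2(1+C)$. These give

$$2\kappa w\,h_0(Y)\le\frac t2(1+C)\big(t+h_t(Y)\big)\le U(Y)^2,$$

where the last inequality is equivalent to $(C-1)(h_t(Y)-t)\ge0$.

Combining the two cases with $\sqrt z\le w/2+z/(2w)$ yields

$$W_{j+1}(s)\le\frac w2+\frac1{2w}\,\mathbb E\big[W_j(Y)^2\mathbf 1_{Y\notin B}+2\kappa w\,h_0(Y)\mathbf 1_{Y\in B}\big]\le\frac w2+\frac{\mathbb E\,U(Y)^2}{2w}=w.$$

This proves (11).

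**Step 3: Verification of (3).** Fix $t\in G$ and take $t'=t/(2b)$. For a state $s$, write $h=h_t(s)$.

Suppose first that $h<t$, and put $z=h/(\beta t)$. By (11), $W(s)^2\le t^2(1+4z)$. Since $(x-t')_+\le x^2/(4t')$, (9) gives

$$\mathbb E_s(X-t')_+\le\frac{W(s)^2}{4t'}+\frac{W(s)}\kappa\le bt\Big(\frac{1+4z}2+2\sqrt{1+4z}\Big).$$

Using $2\sqrt{1+4z}\le\frac52+2z$, we obtain

$$t'+\frac1\beta\mathbb E_s(X-t')_+\le\frac tb\Big(\frac72+4z\Big)\le\frac4b\Big(t+\frac h\beta\Big).$$

Suppose instead that $h\ge t$, which includes the case $t=0$. By (9) and (10),

$$\mathbb E_sX\le\frac{W(s)}{\min\{1,\kappa\}}\le\max\{1,\kappa\}\,h_0(s)\le\frac{t+h}{b}\le\frac{2h}b.$$

The left side of (3) is then at most $t/(2b)+2h/(b\beta)$. In both cases, (3) holds with $\alpha=4/b$. $\square$

### A.5 Proof of Proposition 3.6

Let $\tilde G=\{0\}\cup\{(1+\epsilon)^{-j}:0\le j\le J\}$. Take $J$ large enough that every $t\in G$ has a point $\tilde t\in\tilde G$ with $t\le\tilde t\le(1+\epsilon)t$.

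Set $\tilde\pi_0=\pi_0$. For positive $t\in\tilde G$, let $\tilde\pi_t$ follow $\pi_t$ as long as the current state satisfies

$$\epsilon\beta t\le h_0(s)\le t/\epsilon, \tag{12}$$

and follow $\pi_0$ from the first state that violates (12). Write $\tilde h_t(s)=\mathbb E_s^{\tilde\pi_t}(X-t)_+$.

**Performance.** Put $f=\epsilon\beta t+h_t/(1-\epsilon)$. At a state violating (12), either $h_0<\epsilon\beta t$, or $h_t\ge h_0-t\ge(1-\epsilon)h_0$. In both cases $\tilde h_t\le h_0\le f$. At a terminal outcome, $(x-t)_+\le f$ as well.

At a state satisfying (12), both $\tilde h_t$ and $f$ equal the expectation of their own values at the next outcome under $\pi_t$. Since $T$ is almost surely finite, it follows that $\tilde h_t\le f$ everywhere. As $h_t$ is nonincreasing in $t$, for each $t\in G$ we get

$$\beta\tilde t+\tilde h_{\tilde t}(s)\le(1+\epsilon)^2\beta t+\frac{h_t(s)}{1-\epsilon}\le(1+3\epsilon)\big(\beta t+h_t(s)\big).$$

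Lemma 3.1, applied to $\tilde G$ and $(\tilde\pi_t)$, now gives (3) with $t'=\theta\tilde t$ and $\alpha=(1+3\epsilon)\alpha_\beta$.

**Memory.** For a given state $s$, the exponents $j$ for which $t=(1+\epsilon)^{-j}$ satisfies (12) are consecutive. There are at most

$$M=1+\Big\lfloor\frac{\log(1/(\epsilon^2\beta))}{\log(1+\epsilon)}\Big\rfloor$$

of them. Until the switch, $s$ and $j\bmod M$ therefore determine $t$. This is enough to select the action and to test (12) at the next state. One further memory state records the switch. $\square$

### A.6 Proof of Theorem 3.7

For a law $\mu$, write $F_\mu(t)=t+\mathbb E_\mu\varphi(X-t)$. This function is continuous and convex in $t$.

**Upper bound.** If $\eta$ is feasible, some policy induces a law $\mu\in\mathcal M_c$. By the optimality of $\pi^\sharp$,

$$R(\pi^\sharp,\eta)\le t^\sharp+\mathbb E_\eta^{\pi^\sharp}\varphi(X-t^\sharp)\le F_\mu(t^\sharp)\le c^\sharp.$$

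**Lower bound.** Let $c'<c^\sharp$. The compact intervals $\{t\in[0,1]:F_\mu(t)\le c'\}$, for $\mu\in\mathcal M_c$, have empty intersection. By Helly's theorem on the line, two of them already have empty intersection. Call the corresponding laws $\mu_1$ and $\mu_2$. Then $\min_t\max\{F_{\mu_1}(t),F_{\mu_2}(t)\}>c'$, and the convex–concave minimax theorem gives $\lambda\in[0,1]$ with

$$\rho\big(\lambda\mu_1+(1-\lambda)\mu_2\big)>c'.$$

Put $\nu_i=(1-\gamma)\delta_0+\gamma\mu_i$. Since $\varphi$ is nondecreasing, $\rho(\nu_i)\le c$. For $\gamma$ close to $1$, continuity gives $\rho(\lambda\nu_1+(1-\lambda)\nu_2)>c'$.

Build an MDP with states $o,o_1,o_2$ and finitely many absorbing states. Action $i\in\{1,2\}$ costs $0$ and leads to an absorbing state whose cost has law $\mu_i$, so it gives $X\sim\nu_i$. Both actions are available at $o$, and only action $i$ is available at $o_i$. Any initial distribution supported on $\{o,o_i\}$ is feasible, by playing action $i$.

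Suppose a policy plays action $1$ at $o$ with probability $p$. Mixing $o$ with $o_2$ gives $\nu_1$ any total weight in $[0,p]$. Mixing $o$ with $o_1$ gives it any weight in $[p,1]$. Some feasible initial distribution therefore gives it weight $\lambda$, and there the risk exceeds $c'$.

**The CVaR formulas.** Let $\bar t=(1-\beta)c/(1-\beta c)$. Then $\bar t\le c$ and $c-\bar t=\beta c(1-\bar t)$. Put $\bar c=\bar t+c(1-\bar t)$, which is the value stated in (5).

Both $\delta_c$ and the Bernoulli law with mean $\beta c$ lie in $\mathcal M_c$. For $t\le\bar t$, the first gives $\Psi(t)\ge t+(c-t)/\beta\ge\bar c$. For $t\ge\bar t$, the second gives $\Psi(t)\ge t+c(1-t)\ge\bar c$.

It remains to show $\Psi(\bar t)\le\bar c$. Let $\mu\in\mathcal M_c$, and choose $u\in[0,c]$ with $\mathbb E_\mu(X-u)_+\le\beta(c-u)$. If $u\ge\bar t$, then

$$\mathbb E_\mu(X-\bar t)_+\le u-\bar t+\beta(c-u)\le c-\bar t=\beta c(1-\bar t).$$

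If $u<\bar t$, then $(x-\bar t)_+\le\frac{1-\bar t}{1-u}(x-u)_+$ on $[0,1]$, so

$$\mathbb E_\mu(X-\bar t)_+\le\beta(1-\bar t)\,\frac{c-u}{1-u}\le\beta c(1-\bar t).$$

In both cases $F_\mu(\bar t)\le\bar c$, which proves (5). $\square$
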